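\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bB}{\bar B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\eigv}{eigv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Exact Recovery and a Phase Transition\\ in Low-rank Multitask Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In common mechanism regression (CMR), $I$ matrix regression tasks share a $B\times R$ factor. Each task also has its own $P\times R$ factor and $T$ noiseless samples. Gigi et al.\ showed that a spectral method finds the shared subspace to accuracy $\epsilon$ from a number of tasks proportional to $\epsilon^{-2}$. We show that the optimal dependence on $\epsilon$ changes at $T=PR$. For $T\le PR/2$, order $BPR^2/(T\epsilon)^2$ tasks suffice. For $T=PR$ and $\epsilon\ge 1/T$, order $BR/(T\epsilon)$ tasks suffice. For every $T\ge PR+1$, order $BR/(T-PR)$ tasks give \emph{exact} recovery. These are cases of one bound that holds for all $T$, with unknown Kronecker covariances. It has no logarithmic factors, apart from an additive $O(R\log^2(2T))$ when $T$ is within a factor of two of $PR$. The algorithm uses eigendecompositions and at most one semidefinite program. We also prove a lower bound that matches the main term, except when $T\in\{PR-1,PR\}$ and $\epsilon<1/T$.
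\end{abstract}

\section{Introduction}

A regression task with few labels may still be learnable if many similar tasks are available. Gigi, Wiesel, Nevo, Elidan, Hassidim and Matias \cite{gigi} met this situation when estimating river discharge from satellite images. A single site provides few labeled images, but the combinations of spectral bands that reveal water are the same at all sites. Their \emph{common mechanism regression} (CMR) model describes this by a shared matrix $W\in\R^{B\times R}$, which acts on the $B$ bands, and local matrices $V_i\in\R^{P\times R}$, which act on the $P$ pixels.

The basic question is how many tasks $I$, with $T$ samples each, are needed to learn $W$. The main theorem of \cite{gigi} states that for $R\le T$ a spectral algorithm reaches accuracy $\epsilon$, with probability $1-1/B-9e^{-B}$, when
\begin{equation}\label{eq:source}
IT\ \gtrsim\ \epsilon^{-2}R^4\max\Big\{\frac{\log(IT)}T,1\Big\}^2\max\Big\{\frac PT,1\Big\}B .
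\end{equation}
Later work, mostly for $P=1$, found the right power of $R$ for noisy labels. It also gave geometrically convergent methods for noiseless labels when $T$ is well above the number of local parameters.

In this work we determine the number of tasks that the noiseless model requires, outside a few corner cases. A task has $m=PR$ local parameters, so it imposes $T-m$ equations on $W$ when $T>m$. We show that $O(BR)$ such equations give exact recovery by convex programming, even if each task contributes only one. When $T\le m$ there are no such equations. Near $T=m$, however, the small singular values of the local design supply approximate ones, and they improve the dependence on the accuracy from $\epsilon^{-2}$ to $\epsilon^{-1}$. To our knowledge both results, and the lower bound that accompanies them, are new already for $P=1$.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle A,A'\rangle=\tr(A^\top A')$. The identity is $\Id$, and $A+\lambda$ means $A+\lambda\Id$. The pseudoinverse is $A^\dagger$, $\vect$ stacks columns, $\orth(A)$ is an orthonormal basis of the range of $A$, and $\eigv_R(A)$ holds the $R$ leading eigenvectors. As in \cite{gigi}, $\dist(U,W)=\|UU^\dagger-WW^\dagger\|$. Clipping is denoted $\phi_\tau(x)=\max\{-\tau,\min\{x,\tau\}\}$. The sub-exponential and sub-Gaussian norms are $\psi_1$ and $\psi_2$. Constants $c,C>0$ depend only on the conditioning parameter $\kappa$ of Section~\ref{sec:theory} and may change from line to line.

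\section{Related work}

\noindent\textbf{Shared Linear Representations}: For $P=1$, CMR is the model of Tripuraneni, Jin and Jordan \cite{tjj}. With noise of constant variance and well-conditioned tasks, Niu, Su, Xu and Yang \cite{niu} found the minimax rate $\epsilon^2\asymp BR/(IT)+BR^2/(IT^2)$ up to logarithms. Cai, Chakraborty and Kpotufe \cite{cck} obtained the sharp dependence on the spectrum of the tasks, for linear regression when $T\gtrsim B$. Ding, Du and Fang \cite{ddf} reached a near-optimal rate by a first-order method, assuming that each task's design is a near isometry on $\R^B$. Our initialization is a matrix-valued, logarithm-free counterpart of the bound in \cite{niu}. Our main results concern faster rates, which the lower bound of \cite{niu} rules out under constant noise. Unlike \cite{niu,cck}, we do not track the dependence on conditioning.

\smallskip\noindent\textbf{Column-wise Sensing}: For noiseless labels and $P=1$, alternating methods converge geometrically \cite{thek,collins,nv}; see \cite{sv} for a comparison of guarantees. Convex programs for column-wise and block-wise measurements are studied in \cite{lsjr,skl}. The guarantees we know of require $T$ to exceed a large multiple of the number of local parameters, and they carry logarithmic factors or extra powers of $R$. We need only $T\ge m+1$, and our sample size stays bounded as $\epsilon\to0$.

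\smallskip\noindent\textbf{Very Few Samples per Task}: Aliakbarpour et al.\ \cite{ali} showed that $R+2$ samples per task suffice to metalearn realizable halfspaces. Pimentel-Alarc\'on, Boston and Nowak \cite{pbn} studied when $R+1$ entries per column identify a low-rank matrix. These results are close to ours in spirit, but they concern sample complexity and identifiability in other models.

\smallskip\noindent\textbf{Low-rank Matrix Optimization}: We borrow several algorithmic ideas. Truncating labels in a spectral method appears in \cite{cc,nv,cck}. Our semidefinite program is a variant of multitask feature learning \cite{aep}, anchored at an initial estimate as in \cite{bl}. Like outlier pursuit \cite{xcs}, it finds a column space exactly without fitting every column. The analysis uses the bound of Wei \cite{wei} on small singular values, which goes back to Szarek \cite{szarek} for Gaussian matrices.

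\section{Common Mechanism Regression (CMR)}

For $i\le I$ and $t\le T$ we observe features $X_{it}\in\R^{B\times P}$ and labels
\[
y_{it}=\tr(W^\top X_{it}V_i)=\langle X_{it},WV_i^\top\rangle .
\]
Only the range of $W$ is identifiable, so we take $W^\top W=\Id$, with $1\le R<B$. We put $m=PR$ and $y_i=(y_{it})_{t\le T}$.

Algorithm 1 has three stages. Each stage, and each repetition of Stage II, runs on fresh data from a batch of $n$ tasks. The stages to be run, the batches and the parameters $k,\lambda,\tau,\eta,\Lambda,\beta$ are specified in Appendix A. They depend only on the dimensions, on $\kappa$, and on the desired accuracy and confidence. We fix a smooth, compactly supported $f:\R\to[0,1]$ with $f=0$ on $(-\infty,1/4]$ and $f=1$ on $[1/2,1]$.

\begin{figure}[ht]
\begin{center}\textbf{Algorithm 1: Three-stage CMR}\end{center}
\hrule
\begin{align*}
&\textbf{Stage I}\\
&\emph{Correlation:}&& S_i\leftarrow\textstyle\sum_t\phi_1(y_{it})X_{it},\qquad \hat S\leftarrow\sum_iS_iS_i^\top\\
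&\emph{Covariance:}&&\hat\Gamma\leftarrow\textstyle\frac1{nTP}\sum_{i,t}X_{it}X_{it}^\top\\
&\emph{Subspace:}&&U\leftarrow\orth\big(\hat\Gamma^{-1/2}\eigv_R(\hat\Gamma^{-1/2}\hat S\hat\Gamma^{-1/2})\big)\\[3pt]
&\textbf{Stage II}&&\text{(one step, on whitened features)}\\
&\emph{Local design:}&&Z_i\leftarrow\text{the $T\times m$ matrix with rows }\vect(U^\top X_{it})^\top\\
&\emph{Local fit:}&&\vect\hat A_i\leftarrow\big(\Id-f(\lambda(Z_i^\top Z_i+\lambda)^{-1})\big)Z_i^\dagger y_i\\
&\emph{Weak directions:}&&N_i\leftarrow\text{eigenvectors of $Z_iZ_i^\top$ for its $k$ smallest eigenvalues;}\\
&&&\text{skip task $i$ if one of these exceeds $\lambda$}\\
&\emph{Virtual samples:}&&(\tilde y_{is},\tilde X_{is})\leftarrow\textstyle\sum_t(N_i)_{ts}(y_{it},X_{it}),\qquad s\le k\\
&\emph{Gradient:}&&F\leftarrow\textstyle\frac R{kn}(\Id-UU^\top)\sum_{i,s}\phi_\tau(\tilde y_{is})\tilde X_{is}\hat A_i^\top\\
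&\emph{Update:}&&U\leftarrow\orth(U+\eta F)\\[3pt]
&\textbf{Stage III}&&\text{(only for $T>m$)}\\
&\emph{Exact recovery:}&&U\leftarrow\eigv_R(\hat\Omega),\text{ where $\hat\Omega$ solves \eqref{eq:sdp}}
\end{align*}
\hrule
\end{figure}

Stage I is the algorithm of \cite{gigi} with clipped labels. Stage II splits each task along the singular directions of its local design. The strong directions estimate the local parameter $\hat A_i\in\R^{R\times P}$. In the weak directions the local parameter barely affects the labels, so they expose the error in $U$.

For Stage III put $Y_i(\alpha)=\sum_t\alpha_tX_{it}$ and solve
\begin{equation}\label{eq:sdp}
\min_{\Omega\succeq0,\ U^\top\Omega U=\Id}\quad \beta\tr\Omega+\sum_i\max_{\|\alpha\|\le\Lambda}\Big\{2\alpha^\top y_i-\big\langle\Omega,Y_i(\alpha)Y_i(\alpha)^\top\big\rangle\Big\}.
\end{equation}
This is a semidefinite program of polynomial size. Indeed, let $K_i(\Omega)_{tt'}=\tr(X_{it}^\top\Omega X_{it'})$. By Lagrange duality, the $i$th maximum is the least value of $\nu\Lambda^2+z$ subject to $\nu\ge0$ and
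$\left(\begin{smallmatrix}K_i(\Omega)+\nu&y_i\\ y_i^\top&z\end{smallmatrix}\right)\succeq0$.
The output $\hat W$ is the last $U$, expressed in the original coordinates.

\section{Theoretical Analysis of CMR}\label{sec:theory}

We make the following assumptions, for a known $\kappa\ge1$.
\begin{enumerate}[label={[A\arabic*]}]
\item \textbf{Matrix variate normal features with shared $B$-covariance}: $X_{it}=\Gamma^{1/2}G_{it}\Delta_i^{1/2}$, where the $G_{it}$ are independent standard Gaussian matrices. The covariances $\Gamma$ and $\Delta_i$ are unknown.
\item \textbf{Conditioning}: the eigenvalues of $\Gamma$ and of every $\Delta_i$ lie in $[1/\kappa,\kappa]$.
\item \textbf{Task diversity}: the $V_i$ are deterministic, $\|V_i\|_F^2\le\kappa$, and the eigenvalues of $\frac RI\sum_iV_i^\top V_i$ lie in $[1/\kappa,\kappa]$.
\end{enumerate}
Assumption [A1] is the statistical model of \cite{gigi}. The constant in \eqref{eq:source} depends on the covariances and on the tasks, and [A2]--[A3] play that role here. In particular, if the ratio of $\max_i\|V_i\|^2$ to $\lambda_{\min}(\frac1I\sum_iV_i^\top V_i)$ is bounded, then [A3] holds after the labels are rescaled. Define
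\[
\Phi(\epsilon)=\frac1{T\epsilon+(T-m)_+}+\frac{(m+1-T)_+}{T^2\epsilon^2}.
\]
For $T>m$ the second term is absent, and we also allow $\epsilon=0$.

\begin{theorem}\label{thm:upper}
Assume [A1]--[A3], and let $T\ge1$, $\epsilon\le1$ and $0<\delta\le1/2$. If
\begin{equation}\label{eq:main}
I\ \ge\ CR\Big(B+\log\frac1\delta\Big)\Phi(\epsilon)\ +\ CR\log(2T)\log\frac{2T}\delta\cdot\mathbf 1\{m/2\le T\le2m\},
\end{equation}
then $\Pb[\dist(\hat W,W)>\epsilon]\le\delta$. For every $T$ and $\epsilon>0$, Stage I alone has the same guarantee if
\begin{equation}\label{eq:spectral}
IT\ \ge\ C\epsilon^{-2}R\max\Big\{\frac{PR}T,1\Big\}\Big(B+\log\frac1\delta\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa_0,c_0,C_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $B\ge2R$ and $\epsilon\le c_0$. If $T\in\{m-1,m\}$, assume also $\epsilon\ge1/T$. If
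\[
C_0R\le I\le c_0BR\,\Phi(\epsilon),
\]
then every estimator has $\Pb[\dist(\hat W,W)>\epsilon]\ge1/100$ on some instance of [A1]--[A3] with identity covariances.
\end{theorem}

Fix $\delta<1/100$ and work in the range of Theorem~\ref{thm:lower}. The two theorems match whenever $B\Phi(\epsilon)\ge C\log^2(2T)$. Since $\Phi\ge1/(2T)$, this includes all $B\ge2CT\log^2(2T)$. The optimal number of tasks then has order $BR\,\Phi(\epsilon)$:
\begin{center}
\begin{tabular}{lll}
\toprule
samples per task&accuracy&number of tasks\\
\midrule
$T\le m-2$&$\epsilon\le(m-T)/T$&$BR(m-T)/(T\epsilon)^2$\\
$|T-m|\le T\epsilon$&$\epsilon\ge1/T$&$BR/(T\epsilon)$\\
$T\ge m+1$&$0\le\epsilon\le(T-m)/T$&$BR/(T-m)$\\
\bottomrule
\end{tabular}
\end{center}

Condition \eqref{eq:spectral} already improves \eqref{eq:source}. It saves at least a factor $R^2$, removes the logarithm and the restriction $R\le T$, and allows $\delta=e^{-B}$. Condition \eqref{eq:main} changes the dependence on $\epsilon$. For $\epsilon=0$ its main term reads
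\[
IT\ \ge\ IPR+CBR .
\]
The model has $IPR+(B-R)R$ degrees of freedom, so each local parameter costs exactly one sample. Once $W$ is known exactly, each $V_i$ follows from a linear system.

Two special cases are worth noting. For $P=1$ and $T=R+1$, a subspace is recovered exactly from $O(BR)$ vectors, each seen through $R+1$ random measurements. For $P=1$ and $T>2R$, column-wise sensing is solved exactly as soon as $IT\ge CBR$, however large $I$ is.

The proof rests on the following picture. If $U$ is at distance $h$ from $W$, the error acts as label noise of size $h$. A nearly square Gaussian design has $k$ singular values of size $O(k/\sqrt m)$, and along these directions the local parameter contributes $O(k/m)$ to a label. Taking $k\asymp mh$, each task provides $mh$ samples with a constant signal-to-noise ratio. Hence $BR/(mh)$ tasks reduce $h$ by a constant factor, and these costs sum geometrically. For $T>m$ we stop at $h\asymp(T-m)/T$, where a dual certificate shows that \eqref{eq:sdp} is exact. Appendix A proves Theorem~\ref{thm:upper} and Appendix B proves Theorem~\ref{thm:lower}.

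\section{Summary and Future Work}

We showed that the number of tasks needed in noiseless CMR is governed by $BR\,\Phi(\epsilon)$. As $T$ crosses $PR$, its dependence on the accuracy passes from $\epsilon^{-2}$ through $\epsilon^{-1}$ to a constant.

Three gaps remain. We do not know the rate for $T\in\{m-1,m\}$ and $\epsilon<1/T$. The additive term in \eqref{eq:main} comes only from splitting the tasks into diverse batches, and it may be unnecessary. The lower bound does not cover $I<C_0R$. It would also be useful to find the dependence on $\kappa$, and to interpolate between these rates and those of \cite{niu} as the noise level grows.

\appendix
\refstepcounter{section}
\section*{Appendix A - Main theorem proof}

Let $\bB\ge B$ be a confidence parameter. We write \emph{w.h.p.} for ``with probability at least $1-Ce^{-\bB}$''. A \emph{net argument} bounds an operator norm by a union bound over $1/4$-nets of unit spheres, which have at most $9^d$ points in $\R^d$. We use two elementary facts.
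\begin{itemize}
\item[(F1)] A centered Gaussian $p\times q$ matrix whose entries have joint covariance at most $\sigma^2\Id$ has norm at most $C\sigma(\sqrt p+\sqrt q+\sqrt{\bB})$ w.h.p.
\item[(F2)] Applying an invertible matrix to two subspaces of equal dimension multiplies their distance by at most its condition number.
\end{itemize}

There is one lemma for each stage. Each concerns a batch of $n$ tasks satisfying [A1]--[A3] with $I$ replaced by $n$. In the last two, $U$ is a fixed $B\times R$ matrix with orthonormal columns.

\begin{lemma}\label{lem:one}
Let $0<\epsilon\le1$ and $n\ge C\epsilon^{-2}R\bB(T+m)/T^2$. Then w.h.p.\ Stage I gives $\dist(U,W)\le\epsilon$, and
\[
\big\|\bar d^{\,-1}\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-\Id\big\|\le C\sqrt{\bB/(nTP)},\qquad\text{where }\bar d=\frac1{nP}\sum_i\tr\Delta_i .
\]
\end{lemma}

\begin{lemma}\label{lem:two}
There are $\theta,\rho\in(0,1)$, depending only on $\kappa$, with the following property. Let $h>0$ and let $k$ be an integer such that
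\[
0\le m-T\le k,\qquad\frac{mh}\theta\le k\le\theta m,\qquad\|\Gamma-\Id\|\le\frac h{\sqrt k},\qquad n\ge\frac{R\bB k}{\theta m^2h^2}.
\]
If $\dist(U,W)\le h$, then w.h.p.\ one step of Stage II returns a subspace within distance $\rho h$ of $W$. Here $\lambda=C_1k^2/m$, $\tau=C_3k/m$ and $\eta=1/C_4$, with constants chosen below.
\end{lemma}

\begin{lemma}\label{lem:three}
There is $c_*\in(0,1/2)$, depending only on $\kappa$, with the following property. Suppose that
\[
g=T-m\ge1,\qquad\dist(U,W)\le c_*g/T,\qquad n\ge R\bB/(c_*g).
\]
Then w.h.p.\ \eqref{eq:sdp} has a unique solution, and its range is that of $W$. Here $\Lambda=2b/\sqrt g$ and $\beta=C_5b^2nT/(Rg)$, with constants $b,C_5$ chosen below.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\bB=B+\log(C/\delta)$. Lemma~\ref{lem:one} gives the claim under \eqref{eq:spectral}. It also settles the case $T<m/2$, where $T+m\le3(m+1-T)$.

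If $T>2m$, run Stage I to a small constant accuracy on $\lceil T/4\rceil$ samples of every task. Then run Stage III on the remaining samples, whose number exceeds $m$ by at least $T/6$. Lemmas~\ref{lem:one} and~\ref{lem:three} give exact recovery when $I\ge CR\bB/T$, and $\Phi(\epsilon)\ge1/(2T)$.

Now let $m/2\le T\le2m$. Put $T'=\min\{T,m\}$ and
\[
\epsilon'=\max\Big\{\epsilon,\frac{c_*(T-m)_+}T\Big\},\qquad\Phi'(x)=\frac1{mx}+\frac{m+1-T'}{m^2x^2}.
\]
Then $\Phi'(\epsilon')\le C\Phi(\epsilon)$. This is immediate for $T\le m$, and for $T>m$ it follows from $m\epsilon'\ge c(T\epsilon+T-m)\ge c$. We first reach accuracy $\epsilon'$. The constants $c_*,\theta,\rho$ are taken for the enlarged values of $\kappa$ that arise below.

\emph{Batches.} Let $h_j=\rho^j\theta^2/2$, and let $J\ge1$ be minimal with $h_J\le c\epsilon'$, for a small $c$. Assign each task independently to at most one batch. It goes to Stage I with probability $1/4$, to Stage III with probability $1/4$, and to step $j=J-l$ of Stage II with probability $\frac1{4J}+\frac1{8l^2}$, for $1\le l\le J$.

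We use the matrix Chernoff inequality \cite{tropp} in the following form. Suppose that a sum of independent $R\times R$ matrices between $0$ and $\kappa\Id$ has a mean with spectrum in $[\mu_-,\mu_+]$. Then the sum has spectrum in $[\mu_-/2,2\mu_+]$, except with probability $2Re^{-\mu_-/(8\kappa)}$. Together with the scalar Chernoff bound, this shows that with probability $1-\delta/2$ every batch has size within a factor two of its mean and satisfies [A3] with $4\kappa$, provided
\[
I\ge CRJ\log(2RJ/\delta).
\]
If $\epsilon'\ge(2T)^{-2}$, then $J\le C\log(2T)$. Since $R\le2T$, the second term of \eqref{eq:main} gives this condition. Otherwise $\Phi'(\epsilon')\ge(\epsilon')^{-1/2}\ge cJ^2$, and the first term gives it.

\emph{Reaching $\epsilon'$.} If $m+1-T'>\theta m/2$, then $(\epsilon')^{-2}(T+m)/T^2\le C\Phi'(\epsilon')$. Stage I then reaches $\epsilon'$, and we omit Stage II.

Otherwise run Stage I to accuracy $ch_0$, and replace $X_{it}$ by $\hat\Gamma^{-1/2}X_{it}$ in the Stage II batches. Given $\hat\Gamma$, these follow a CMR model with shared factor $\orth(\hat\Gamma^{1/2}W)$ and covariances $\bar d\,\hat\Gamma^{-1/2}\Gamma\hat\Gamma^{-1/2}$ and $\Delta_i/\bar d$. This model satisfies [A1]--[A3] with a constant depending only on $\kappa$. Its $B$-covariance is within $\gamma=C\sqrt{\bB/(ImP)}$ of $\Id$. By (F2), the starting point $\orth(\hat\Gamma^{1/2}U)$ has error at most $h_0$.

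Step $j=J-l$ uses $T'$ samples per task, confidence parameter $\bB+l$, and
\[
k_j=m-T'+\lceil mh_j/\theta\rceil\le\theta m .
\]
We have $k_j/(mh_j)^2\le\Phi'(h_j)/\theta\le C\rho^l\Phi(\epsilon)$. The batch has at least $I/(16l^2)$ tasks, and $l^3\rho^l$ is bounded. So \eqref{eq:main} gives the sample size required by Lemma~\ref{lem:two}. It also makes $I$ a large multiple of $R\bB k_j/(mh_j)^2$, whence $\gamma^2\le h_j^2/k_j$. By induction the error after $J$ steps is at most $h_J$. The failure probabilities sum to at most $Ce^{-\bB}$. By (F2), the error in the original coordinates is at most $\epsilon'$.

\emph{Finishing.} If $\epsilon'=\epsilon$, we stop. Otherwise $T>m$, $\epsilon'=c_*(T-m)/T$ and $1/(T-m)\le2\Phi(\epsilon)$. Lemma~\ref{lem:three} then gives exact recovery.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}

Let $\Theta_i=\Gamma^{1/2}WV_i^\top\Delta_i^{1/2}$, $s_i=\|\Theta_i\|_F\le C$ and $\bar\Theta_i=\Theta_i/s_i$. Tasks with $s_i=0$ do not contribute to $\hat S$ and are left out of the sums below. We have $y_{it}=s_i\zeta_{it}$, where $\zeta_{it}=\langle G_{it},\bar\Theta_i\rangle$ is standard normal. Given the labels,
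\[
\Gamma^{-1/2}S_i\overset d=(b_i\bar\Theta_i+r_iG_i^\perp)\Delta_i^{1/2},\qquad b_i=\sum_t\phi_1(y_{it})\zeta_{it},\qquad r_i^2=\sum_t\phi_1(y_{it})^2\le T,
\]
where the $G_i^\perp$ are independent standard Gaussians on $\bar\Theta_i^\perp$. Thus $\tilde S=\Gamma^{-1/2}\hat S\Gamma^{-1/2}$ has conditional mean $M+\beta_0\Id$, with
\[
M=\sum_i(b_i^2-r_i^2)\bar\Theta_i\Delta_i\bar\Theta_i^\top,\qquad\beta_0=\sum_ir_i^2\tr\Delta_i\le\kappa nTP .
\]
For a standard normal $\zeta$, Gaussian integration by parts gives
\[
s_i^{-2}\,\E(b_i^2-r_i^2)=T(T-1)\,\Pb[|\zeta|\le1/s_i]^2+T\Cov\big(\min\{\zeta^2,s_i^{-2}\},\zeta^2\big).
\]
The covariance is positive and nonincreasing in $s_i$. So this expression lies in $[cT^2,CT^2]$, also for $T=1$. Hence $\E M$ has the range of $\Gamma^{1/2}W$, and its nonzero eigenvalues lie in $[cT^2n/R,CT^2n/R]$. Put
\[
\mathcal E=\sqrt{T^3n\bB/R}+T\sqrt{nP\bB}+T\bB .
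\]
By taking the constant in the lemma large, we make $\mathcal E$ as small a multiple of $\epsilon T^2n/R$ as we wish.

Fix a unit vector $x$ and let $w_i=\|\Delta_i^{1/2}\bar\Theta_i^\top x\|^2\le\kappa$, so that $\sum_iw_is_i^2\le Cn/R$. We have $0\le\E b_i\le Ts_i$, $\E b_i^2\le3T^2s_i^2$ and $\|b_i-\E b_i\|_{\psi_2}\le C\sqrt T$. Expand $b_i^2$ around $\E b_i$. The linear terms of $\sum_iw_ib_i^2$ have sub-Gaussian variance at most $CT^3n/R$. The quadratic terms, and the $r_i^2$, have $\psi_1$ norm at most $CT$. By the Hoeffding and Bernstein inequalities, $\sum_iw_ib_i^2$ and $\sum_iw_ir_i^2$ are within $C\mathcal E$ of their means, except with probability $Ce^{-4\bB}$.

Given such labels, $x^\top\tilde Sx=\|\mu+\xi\|^2$. Here $\|\mu\|^2=\sum_iw_ib_i^2\le CT^2n/R$, and $\xi$ is a centered Gaussian vector of dimension at most $nP$ with covariance at most $\kappa T\,\Id$. Except with probability $Ce^{-4\bB}$, its deviation from the conditional mean is at most
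\[
C\big(\|\mu\|\sqrt{T\bB}+T\sqrt{nP\bB}+T\bB\big)\le C\mathcal E .
\]
Since $\beta_0$ does not depend on $x$, a net argument gives $\|\tilde S-\E M-\beta_0\Id\|\le C\mathcal E$ w.h.p.

Let $\tilde\Gamma=\bar d^{\,-1}\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}$. Each $x^\top\tilde\Gamma x$ is an average of $nTP$ independent $\chi^2_1$ variables with bounded weights, and has mean one. Bernstein's inequality and a net argument give $\|\tilde\Gamma-\Id\|\le\gamma:=C\sqrt{\bB/(nTP)}$ w.h.p. Therefore
\[
\|\tilde\Gamma^{-1/2}\tilde S\tilde\Gamma^{-1/2}-\tilde S\|\le C\gamma(nTP+T^2n/R)\le C\mathcal E .
\]
By the Davis--Kahan theorem in operator norm, $U_0=\eigv_R(\tilde\Gamma^{-1/2}\tilde S\tilde\Gamma^{-1/2})$ is within distance $C\mathcal ER/(T^2n)$ of $\Gamma^{1/2}W$. The range of $\Gamma^{1/2}U$ is the leading eigenspace of $\tilde\Gamma^{-1}\tilde S$, which is the range of $\tilde\Gamma^{-1/2}U_0$. This is within $C\gamma$ of $U_0$, and (F2) completes the proof.\qed

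\subsection{Two auxiliary lemmas}

Put $p_k=e^{-k}/(8\kappa^2)$. We use the standard estimate $\Pb[\chi_k^2\le xk]\le(ex)^{k/2}$.

\begin{lemma}\label{lem:edge}
There are $C_1,C_2$ with the following property. Let $Z\in\R^{T\times m}$ have independent $N(0,\Sigma)$ rows, where the spectrum of $\Sigma$ lies in $[1/(4\kappa^2),4\kappa^2]$. Let $a$ be a unit vector and $\max\{1,m-T\}\le k\le\min\{T,m\}$. Put $\lambda_k=C_1k^2/m$ and $q_k=a^\top(Z^\top Z+\lambda_k)^{-1}a$.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-p_k$, the matrix $ZZ^\top$ has at least $k$ eigenvalues in $[0,\lambda_k]$, and $q_k\le C_2/k$.
\item $\E\exp(cm\lambda_kq_k)\le e^{Ck}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite[Theorem 1.6]{wei}, for $t>1$ and $1\le l\le m$, the $l$th smallest singular value of a standard Gaussian $m\times m$ matrix exceeds $Ctl/\sqrt m$ with probability at most $e^{-ctl}$. Write $Z=Z_0\Sigma^{1/2}$ and $\lambda'=\lambda_k/(4\kappa^2)$. If $T\ge m$, apply this result to the first $m$ rows of $Z_0$ with $l=k$. If $T<m$, append $m-T$ Gaussian rows and take $l=k+m-T\le2k$. By interlacing, for large $C_1$, the matrix $Z_0Z_0^\top$ has $k$ eigenvalues in $[0,\lambda']$, except with probability $p_k/2$. Since $ZZ^\top\preceq4\kappa^2Z_0Z_0^\top$, this gives the first part of (i).

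Next, $Z^\top Z+\lambda_k\succeq\Sigma^{1/2}(Z_0^\top Z_0+\lambda')\Sigma^{1/2}$. Rotate so that $\Sigma^{-1/2}a$ is a multiple of $e_1$, and write $Z_0=[z,Z']$. The Schur complement formula gives
\[
q_k\le\frac{4\kappa^2}{\lambda'+\lambda'z^\top(Z'Z'^\top+\lambda')^{-1}z}.
\]
Let $Q$ project onto the bottom $k$ eigenvectors of $Z'Z'^\top\preceq Z_0Z_0^\top$. On the event above, the denominator is at least $\|Qz\|^2/2$. Since $\|Qz\|^2\sim\chi_k^2$, this proves (i).

The product $\lambda_kq_k$ is nondecreasing in $k$. So (i) gives $\Pb[m\lambda_kq_k>Cj]\le e^{-j}$ for $k\le j\le\min\{T,m\}$. For larger $j$ the same bound is trivial, because $\lambda_kq_k\le1$ and the hypothesis forces $T\ge m/2$. Summing these tails gives (ii).
\end{proof}

\begin{lemma}\label{lem:thin}
Suppose that each task is independently \emph{bad} with probability at most $p_k$, and \emph{good} otherwise. If $k\ge1$ and $nk\ge32\kappa^2R\bB$, then w.h.p.\ $\sum_{i\text{ good}}V_i^\top V_i\succeq\frac n{2\kappa R}\Id$.
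\end{lemma}

\begin{proof}
For a unit $v\in\R^R$ let $w_i=\|V_iv\|^2/\kappa\le1$, so that $\sum_iw_i\le n/R$. Then
\[
\E\exp\Big(k\sum_{i\text{ bad}}w_i\Big)\le\exp\Big(p_ke^k\sum_iw_i\Big)\le\exp\frac n{8\kappa^2R}.
\]
Hence $\sum_{i\text{ bad}}w_i\le n/(4\kappa^2R)$, except with probability $e^{-4\bB}$. A net argument gives $\|\sum_{i\text{ bad}}V_i^\top V_i\|\le n/(2\kappa R)$, and [A3] finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}

We split the features into independent parts, show that the errors of the local fits are small and spread out, and then analyze the update. The constants $c,C$ do not depend on $\theta$, which is chosen small at the end. The hypotheses give $h\le\theta^2$, $k\le T$ and $nk\ge\theta^{-3}R\bB$.

\subsubsection{Decompose the features}
Let $\gamma=h/\sqrt k$, and write $\Gamma U(U^\top\Gamma U)^{-1}=U+L$. Then $U^\top L=0$, $\|L\|\le2\gamma$, and
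\[
X_{it}=(U+L)U^\top X_{it}+X'_{it}.
\]
Here $X'_{it}$ is independent of $U^\top X_{it}$ and satisfies $U^\top X'_{it}=0$. It is matrix normal with covariances $\Gamma'$ and $\Delta_i$, where $\|\Gamma'-(\Id-UU^\top)\|\le\gamma$. Put
\[
K=(U+L)^\top W,\qquad A_i=KV_i^\top,\qquad a_i=\vect A_i,\qquad H=(\Id-UU^\top)WK^{-1}.
\]
The singular values of $K$ lie in $[1-2h,1+2h]$, so $\|H\|\le h/(1-2h)$. From $(U+L)^\top WK^{-1}=\Id$ we get
\begin{equation}\label{eq:chart}
WK^{-1}=U+H-UL^\top H .
\end{equation}
The labels are $y_i=Z_ia_i+\xi_i$, where $\xi_{it}=\langle X'_{it},HA_i\rangle$. The $\xi_{it}$ are independent centered Gaussians with standard deviation at most $Ch$, and they are independent of $Z_i$. The rows of $Z_i$ have covariance $\Sigma_i=\Delta_i\otimes U^\top\Gamma U$.

\subsubsection{Bound the local errors}
Let $E=[\hat A_1-A_1,\dots,\hat A_n-A_n]\in\R^{R\times nP}$. We claim that w.h.p.
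\begin{equation}\label{eq:local}
\|E\|^2\le C\theta n/R .
\end{equation}
Write $\Pi(Z)=\lambda(Z^\top Z+\lambda)^{-1}$ and $\Psi(Z)=f(\Pi(Z))$. The matrix $\Id-\Psi(Z)$ vanishes on the eigenvectors of $Z^\top Z$ with eigenvalue at most $\lambda$. Thus
\[
\vect(\hat A_i-A_i)=-\Psi(Z_i)a_i+(\Id-\Psi(Z_i))Z_i^\dagger\xi_i .
\]
Given the $Z_i$, the second terms are independent Gaussians with covariance at most $Ch^2\lambda^{-1}\Id\preceq C\theta^2m^{-1}\Id$. By (F1), their part of $E$ has squared norm at most $C\theta^2(nP+\bB)/m\le C\theta^2n/R$.

For the first terms we need a perturbation bound. If $\|D\|,\|D^{-1}\|\le C$, then
\[
\Pi(ZD)=D^{-1}\lambda\big(Z^\top Z+\lambda(DD^\top)^{-1}\big)^{-1}D^{-\top}.
\]
For two such matrices $D,D'$, the resolvent identity and monotonicity of the inverse give
\begin{equation}\label{eq:lip}
\|\Pi(ZD)-\Pi(ZD')\|\le C\|D-D'\|,\qquad\Pi(ZD)\preceq CD^{-1}\Pi(Z)D^{-\top},
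\end{equation}
uniformly in $Z$ and $\lambda$. By Fourier inversion, a smooth compactly supported function is Lipschitz on symmetric matrices in operator norm. This applies to $f$ and to $f_1(x)=f(x)/x^2$. In particular, the first bound in \eqref{eq:lip} also holds for $\Psi$.

Represent $Z_i=Z_i^0O_i\Sigma_i^{1/2}$, with $Z_i^0$ standard Gaussian and $O_i$ an independent Haar element of $SO(m)$. Let $\bar\Pi_i,\bar\Psi_i$ be the values of $\Pi,\Psi$ at $Z_i^0O_i(\Delta_i\otimes\Id)^{1/2}$. By \eqref{eq:lip}, replacing $\Psi(Z_i)$ with $\bar\Psi_i$ changes $E$ by a matrix of squared Frobenius norm at most $Cn\gamma^2\le C\theta^3n/R$.

Condition on the $Z_i^0$, write $\E_O$ for the remaining expectation, and let $\nu_i=\tr\Pi(Z_i^0)/m\le1$. By \eqref{eq:lip} and $f(x)\le4x$ on $[0,1]$,
\[
\E_O\bar\Pi_i\preceq C\nu_i\Id,\qquad\E_O\bar\Psi_i\preceq C\nu_i\Id .
\]
The law of $\bar\Psi_i$ is unchanged if $O_i$ is Haar on $O(m)$, because $Z_i^{0\top}Z_i^0$ commutes with a reflection. So $\E_O\bar\Psi_i$ commutes with $\Id\otimes Q$ for all $Q\in O(R)$. It therefore equals $D_i\otimes\Id$, for a $P\times P$ matrix with $\|D_i\|\le C\nu_i$.

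We use two consequences of the logarithmic Sobolev inequality on $SO(m)$, $m\ge3$, in the Frobenius metric \cite[Chapter 5]{meckes}. First, $\Var\varphi\le\frac Cm\E\|\nabla\varphi\|^2$ for smooth $\varphi$. Second, a $1$-Lipschitz function on $SO(m)^n$ exceeds its mean by $t$ with probability at most $e^{-cmt^2}$.

Let $x$ be a unit vector. Differentiating $\bar\Psi_i=\bar\Pi_if_1(\bar\Pi_i)\bar\Pi_i$ and using \eqref{eq:lip} shows that the gradient of $x^\top\bar\Psi_ia_i$ in $O_i$ has norm at most $C(\|\bar\Pi_ix\|+\|\bar\Pi_ia_i\|)$. Since $\bar\Pi_i^2\preceq\bar\Pi_i$, we get $\Var_O(x^\top\bar\Psi_ia_i)\le C\nu_i/m$.

Now fix a unit $v\in\R^R$, and let $\varphi=(\sum_i\|(\Id\otimes v^\top)\bar\Psi_ia_i\|^2)^{1/2}$. For each task, add the squared norm of the mean and the $P$ variances. This gives
\[
\E_O\varphi^2\le C\sum_iw_i\nu_i,\qquad w_i=c\big(\|A_i^\top v\|^2+1/R\big)\le1,\qquad\sum_iw_i\le Cn/R .
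\]
Lemma~\ref{lem:edge}(ii) and Jensen's inequality give $\E\exp(cw_im\nu_i)\le e^{Ckw_i}$. So $\sum_iw_i\nu_i\le C(kn/R+\bB)/m$, except with probability $e^{-4\bB}$. The function $\varphi$ is $C$-Lipschitz in $(O_1,\dots,O_n)$. Hence, except with probability $2e^{-4\bB}$,
\[
\varphi^2\le C(kn/R+\bB)/m\le C\theta n/R .
\]
A net argument over $v$ proves \eqref{eq:local}. In particular $\|\sum_i\hat A_i\hat A_i^\top\|\le Cn/R$.

\subsubsection{Analyze the update}
Let $\mathcal F$ be generated by the $Z_i$, by all data of the skipped tasks, and, for the other tasks, by the sums $\sum_t\alpha_tX'_{it}$ with $N_i^\top\alpha=0$. For a task that is not skipped, $(\Id-\Psi(Z_i))Z_i^\dagger N_i=0$. So every $\hat A_i$ is $\mathcal F$-measurable. Given $\mathcal F$, the matrices $\tilde X'_{is}=\sum_t(N_i)_{ts}X'_{it}$ are independent and have the law of $X'_{i1}$. Moreover
\[
\tilde y_{is}=e_{is}+\langle\tilde X'_{is},HA_i\rangle,\qquad e_i=N_i^\top Z_ia_i .
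\]
Since $(\Id-UU^\top)\tilde X_{is}=\tilde X'_{is}+LU^\top\tilde X_{is}$, the gradient splits accordingly as $F=F'+F''$.

For the second part, $\|Z_i^\top N_i\|\le\sqrt\lambda$ gives $\|\sum_s\phi_\tau(\tilde y_{is})U^\top\tilde X_{is}\|_F\le\tau\sqrt{k\lambda}$. Therefore
\[
\|F''\|\le\frac R{kn}\cdot2\gamma\cdot\tau\sqrt{kn\lambda}\cdot C\sqrt{n/R}\le C\gamma\tau\sqrt{k/P}\le C\theta h .
\]
For unit $x,v$, the variables $\phi_\tau(\tilde y_{is})x^\top\tilde X'_{is}\hat A_i^\top v$ are conditionally independent, with $\psi_2$ norm at most $C\tau\|\hat A_i^\top v\|$. Hoeffding's inequality and a net argument give, w.h.p.,
\[
\|F'-\E[F'\mid\mathcal F]\|\le C\tau\sqrt{R\bB/(kn)}\le C\sqrt\theta\,h .
\]
Let $\pi_i=\frac1k\sum_s\Pb[|\tilde y_{is}|\le\tau\mid\mathcal F]$, with $\pi_i=0$ for skipped tasks. Gaussian integration by parts gives
\[
\E[F'\mid\mathcal F]=\Gamma'H\cdot\frac Rn\sum_i\pi_iA_i\Delta_i\hat A_i^\top .
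\]
By \eqref{eq:local}, this is within $C\sqrt\theta\,h$ of $HM$, where $M=\frac Rn\sum_i\pi_iA_i\Delta_iA_i^\top\preceq C_4\Id$.

It remains to bound $M$ from below. Call task $i$ good if the event of Lemma~\ref{lem:edge}(i) holds for $Z_i$ and the direction of $a_i$. A good task is not skipped, and for large $C_3$,
\[
\|e_i\|^2\le2\lambda^2a_i^\top(Z_i^\top Z_i+\lambda)^{-1}a_i\le Ck^3/m^2\le k\tau^2/8 .
\]
So $|e_{is}|\le\tau/2$ for at least half of the indices $s$. The Gaussian part of $\tilde y_{is}$ has standard deviation at most $Ch\le\tau/2$. Hence $\pi_i\ge1/3$ for good tasks, and Lemma~\ref{lem:thin} gives $M\succeq c_4\Id$ w.h.p.

As $U^\top F=0$, all singular values of $U+\eta F$ are at least one. With $\eta=1/C_4$, \eqref{eq:chart} yields
\[
\dist(U+\eta F,W)\le\|U+\eta F-WK^{-1}\|\le\|H(\Id-\eta M)\|+C\sqrt\theta\,h\le\Big(1-\frac{c_4}{C_4}+C\sqrt\theta\Big)h .
\]
Take $\rho=1-c_4/(2C_4)$ and $\theta$ small.\qed

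\subsection{Proof of Lemma~\ref{lem:three}}

We state a sufficient condition for exactness, and then satisfy it using the $g$ spare directions in each task. The constants $c,C$ do not depend on $b$ or $c_*$, provided that $b$ is large and $c_*$ is small.

\subsubsection{The certificate}
Let $U_\perp$ complete $U$ to an orthonormal basis. Put
\[
W_*=W(U^\top W)^{-1}=U+U_\perp H,\qquad A_i=U^\top WV_i^\top,\qquad a_i=\vect A_i .
\]
Then $\|H\|\le2c_*g/T$, and the singular values of $U^\top W$ lie in $[1/2,1]$. In this proof $Z_i$ has rows $\vect(W_*^\top X_{it})^\top$, so that $y_i=Z_ia_i$.

The matrix $\Omega_*=W_*W_*^\top$ is feasible. At $\Omega_*$, the $i$th inner objective of \eqref{eq:sdp} equals $\|a_i\|^2-\|a_i-Z_i^\top\alpha\|^2$. Suppose that there are maximizers $\alpha_i$ for which $Y=[Y_1(\alpha_1),\dots,Y_n(\alpha_n)]$ satisfies
\begin{equation}\label{eq:cert}
U_\perp^\top YY^\top W_*=\beta H,\qquad\|U_\perp^\top Y\|^2<\beta .
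\end{equation}
Let $\mathcal S=\beta\Id-YY^\top+U\Xi U^\top$, where $\Xi=W_*^\top(YY^\top-\beta\Id)W_*$. Then
\[
W_*^\top\mathcal SW_*=0,\qquad U_\perp^\top\mathcal SW_*=0,\qquad U_\perp^\top\mathcal SU_\perp\succ0 .
\]
So $\mathcal S\succeq0$, and its kernel is the range of $W$. At any feasible $\Omega$, the objective exceeds its value at $\Omega_*$ by at least
\[
\langle\beta\Id-YY^\top,\Omega-\Omega_*\rangle=\langle\mathcal S,\Omega\rangle\ge0 .
\]
Equality forces the range of $\Omega$ into that of $W$, and the constraint then gives $\Omega=\Omega_*$. It therefore suffices to establish \eqref{eq:cert}.

\subsubsection{The inner maximizers}
Let $\alpha_i^\circ$ be the maximizer in the range of $Z_i$. Put $a_i^\circ=\vect A_i^\circ=Z_i^\top\alpha_i^\circ$ and $A^\circ=[A_1^\circ,\dots,A_n^\circ]$. Call task $i$ good if $\|(Z_i^\dagger)^\top a_i\|\le b/\sqrt g$. If $\Sigma_i$ is the row covariance of $Z_i$, then
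\[
\|(Z_i^\dagger)^\top a_i\|^2=a_i^\top(Z_i^\top Z_i)^{-1}a_i\overset d=a_i^\top\Sigma_i^{-1}a_i/\chi^2_{g+1}.
\]
So for large $b$ a task is bad with probability at most $p_g$. Let $A$ be the concatenation of the $A_i$ of the good tasks. By Lemma~\ref{lem:thin}, w.h.p.\ the spectrum of $AA^\top$ lies in $[cn/R,Cn/R]$.

Let $N_i\in\R^{T\times g}$ be an orthonormal basis of $\ker Z_i^\top$. For a good task $a_i^\circ=a_i$, and $\alpha_i^\circ+N_i\mu_i$ is a maximizer whenever $\|\mu_i\|\le b/\sqrt g$. For a bad task we keep $\alpha_i^\circ$.

We claim that $d_i=\|a_i-a_i^\circ\|^2$ satisfies $\|Td_i\|_{\psi_1}\le C$. We always have $d_i\le\kappa$ and $\Pb[d_i>0]\le e^{-g}$. This proves the claim if $g\ge m$. If $g<m$, take $g\le j\le m$ and consider $\alpha=Z_i(Z_i^\top Z_i+\lambda_j)^{-1}a_i$. On the event of Lemma~\ref{lem:edge}(i),
\[
\|\alpha\|^2\le\kappa C_2/j\le\Lambda^2,\qquad d_i\le\|a_i-Z_i^\top\alpha\|^2\le\kappa C_2\lambda_j/j\le Cj/m .
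\]
Thus $\Pb[md_i>Cj]\le e^{-j}$ for these $j$, and the two bounds above extend this to all $j\ge1$. Since $T<2m$, the claim follows. Bernstein's inequality now gives $\sum_id_i\le C(n+\bB)/T\le Cn/R$ w.h.p. Hence
\begin{equation}\label{eq:Acirc}
\|A^\circ\|^2\le Cn/R .
\end{equation}

Condition on the $Z_i$. Gaussian regression gives $U_\perp^\top X_{it}=LW_*^\top X_{it}+X'_{it}$, where $\|L\|\le C$. The $X'_{it}$ are independent of the $Z_i$, and are matrix normal with covariances whose spectra lie in $[c,C]$. For a good task define
\[
\mathcal G_i(D)=\Big(\Big\langle\sum_t(N_i)_{ts}X'_{it},\,D\Big\rangle\Big)_{s\le g},\qquad D\in\R^{(B-R)\times P}.
\]
Let $Q(\mu)$ be the concatenation of the adjoints $\mathcal G_i^*(\mu_i)$, padded with zero blocks for the bad tasks where needed. Let $Y'$ have blocks $\sum_t\alpha^\circ_{it}X'_{it}$. Our maximizers give
\[
W_*^\top Y=A^\circ,\qquad U_\perp^\top Y=LA^\circ+Y'+Q(\mu).
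\]
The equation in \eqref{eq:cert} thus becomes
\[
Q(\mu)A^\top=D_0:=\beta H-(LA^\circ+Y')A^{\circ\top}.
\]
Put $\omega=\sqrt{\bB}+\sqrt{nP}$ and $\sigma=\sqrt{nT/(Rg)}$. Then $\sqrt{n/R}+\omega/\sqrt g\le C\sigma$. By (F1), w.h.p.\ $\|Y'\|\le C\Lambda\omega$ and $\|Y'A^{\circ\top}\|\le C\Lambda\sqrt{\bB}\,\|A^\circ\|$. With \eqref{eq:Acirc}, this gives
\begin{equation}\label{eq:D0}
\|LA^\circ+Y'\|\le Cb\sigma,\qquad\|D_0\|\le\big(2C_5b^2c_*+C+Cb\sqrt{c_*}\big)\frac nR .
\end{equation}

\subsubsection{Solve for the spare directions}
All sums below run over the good tasks. For a block matrix $D=[D_i]$ consider the process
\[
\mathcal Z(D)=\sum_i\big(\|\mathcal G_i(D_i)\|-\E\|\mathcal G_i(D_i)\|\big).
\]
For a standard Gaussian matrix $G$ of any size, the increments of $x\mapsto\|Gx\|-\E\|Gx\|$ have $\psi_2$ norm at most $C\|x-x'\|$. This result is due to Schechtman; see \cite[Section 11.1]{hdp}. By independence, $\|\mathcal Z(D)-\mathcal Z(D')\|_{\psi_2}\le C\|D-D'\|_F$.

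Talagrand's comparison inequality \cite[Section 8.6]{hdp} bounds the supremum of $|\mathcal Z|$ over a set containing $0$ by $C(\text{Gaussian width}+t\cdot\text{radius})$, with probability $1-2e^{-t^2}$. We apply it with $t=\sqrt{\bB}$ to
\[
\big\{FA+M:\ \sqrt{\bB n/R}\,\|F\|_*+\omega\|M\|_*\le1\big\},
\]
where $F\in\R^{(B-R)\times R}$ and $M=[M_i]$ has the shape of $FA$. This set has radius at most $C/\sqrt{\bB}$. Its width is at most $\E\|GA^\top\|/\sqrt{\bB n/R}+\E\|G\|/\omega\le C$. By homogeneity, w.h.p.\ for all $F$ and $M$,
\[
|\mathcal Z(FA+M)|\le C\big(\sqrt{\bB n/R}\,\|F\|_*+\omega\|M\|_*\big).
\]
Also $\E\|\mathcal G_i(D_i)\|\ge c\sqrt g\,\|D_i\|_F$. For $D=FA+M$, the bound $\|D_iA_i^\top\|_*\le\|D_i\|_F\|A_i\|_F$ gives
\[
\sqrt\kappa\sum_i\|D_i\|_F\ge\|DA^\top\|_*\ge c\frac nR\|F\|_*-C\sqrt{n/R}\,\|M\|_* .
\]
Since $R\bB/(ng)\le c_*$ is small, these estimates combine to
\begin{equation}\label{eq:rsc}
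\frac1{\sqrt g}\sum_i\|\mathcal G_i(FA_i+M_i)\|+C_6\sigma\|M\|_*\ \ge\ c_6\frac nR\|F\|_*\qquad\text{for all }F,M .
\end{equation}

Consider the compact convex set
\[
\mathcal K=\big\{(Q(\mu)A^\top,\ Q(\mu)+E):\ \max_i\|\mu_i\|\le b/\sqrt g,\ \|E\|\le C_6b\sigma\big\}.
\]
Its support function at $(F,M)$ is $b$ times the left side of \eqref{eq:rsc}. By the separation theorem, $(D_0,0)\in\mathcal K$ whenever $\|D_0\|\le c_6bn/R$. In that case some admissible $\mu$ has $Q(\mu)A^\top=D_0$ and $\|Q(\mu)\|\le C_6b\sigma$. By \eqref{eq:D0}, $\|U_\perp^\top Y\|\le C_7b\sigma$.

Finally choose $C_5=2C_7^2$, then $b$ large, and then $c_*$ small. By \eqref{eq:D0}, $\|D_0\|\le c_6bn/R$. Since $\beta=C_5b^2\sigma^2$, both parts of \eqref{eq:cert} hold.\qed

\refstepcounter{section}
\section*{Appendix B - Lower bound proof}

All constants here are absolute, and the covariances are identities. We may assume $\epsilon>0$: for $T>m$ and small $\epsilon$ we have $\Phi(0)\le2\Phi(\epsilon)$, so the case $\epsilon=0$ follows by halving $c_0$.

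Put $B'=B-R\ge B/2$ and $\varrho=20\epsilon\le1$. For $u\in\R^{B'}$ with $\|u\|\le\varrho$, let $W(u)$ have columns $e_1,\dots,e_{R-1}$ and
\[
w(u)=\frac{e_R+(0,u)}{\sqrt{1+\|u\|^2}} .
\]
Then $\dist(W(u),W(u'))\ge\|u-u'\|/2$. Given an estimator $\hat W$, let $W(\hat u)$ be a nearest member of this family. If $\dist(\hat W,W(u))\le\epsilon$, then $\|\hat u-u\|\le4\epsilon=\varrho/5$. As in \cite{niu}, we draw the local parameters at random. In both lemmas $I\ge C_0R$.

\begin{lemma}\label{lem:below}
The conclusion of Theorem~\ref{thm:lower} holds if $T\le m-2$ and $I\le cBR(m-T-1)/(T\epsilon)^2$.
\end{lemma}

\begin{lemma}\label{lem:above}
The conclusion of Theorem~\ref{thm:lower} holds if $T>m$ and $I\le cBR/(m\epsilon+T-m)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $T>m$ use Lemma~\ref{lem:above}. Otherwise let $d=m-T\ge0$. If $d\ge2$ and $T\epsilon\le d+1$, then $\Phi(\epsilon)\le6(d-1)/(T\epsilon)^2$, and Lemma~\ref{lem:below} applies. In the remaining cases $d+1\le2T\epsilon$, so $\Phi(\epsilon)\le3/(T\epsilon)\le9/(m\epsilon+1)$. An estimator may ignore samples, so Lemma~\ref{lem:above} with $m+1$ samples per task applies.
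\end{proof}

\subsection{Proof of Lemma~\ref{lem:below}}

Let the vectors $\vect V_i^\top$ be independent, each consisting of the first $m$ coordinates of a uniform unit vector in $\R^{8m}$. Then $\|V_i\|_F\le1$. For a unit $v$, the variable $R\|V_iv\|^2$ has mean $1/8$ and bounded $\psi_1$ norm. Since $I\ge C_0R$, Bernstein's inequality and a net argument show that [A3] holds with probability at least $0.999$.

We bound the Fisher information of one task about one coordinate of $u$, with $V_i$ integrated out. A dot denotes the derivative in that coordinate. Let $Z$ have rows $\vect(W(u)^\top X_{it})^\top$, and put $K=ZZ^\top$ and $r=8m-T$. Given the features, the labels have density proportional to
\[
(\det K)^{-1/2}\,(1-y^\top K^{-1}y)_+^{(r-2)/2}.
\]
Rank-deficient $T\times m$ matrices have codimension at least three. So almost surely $K$ is invertible along the whole coordinate segment, and the density is continuously differentiable there.

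With $M=\frac12K^{-1/2}\dot KK^{-1/2}$ and $x=K^{-1/2}y$, the score is
\[
(r-2)\frac{x^\top Mx}{1-\|x\|^2}-\tr M\ \overset d=\ \frac{r-2}{\chi_r^2}\,\zeta^\top M\zeta-\tr M ,
\]
where $\zeta\sim N(0,\Id_T)$ is independent of $\chi^2_r$. Its second moment is
\[
\frac{2(r-2)}{r-4}\|M\|_F^2+\frac2{r-4}(\tr M)^2\le C\|M\|_F^2 .
\]
Only the $P$ columns $Z_R$ of $Z$ that belong to $w(u)$ depend on $u$. Since $\dot w$ is orthogonal to $W(u)$ and $\|\dot w\|\le1$, the matrix $\dot Z_R$ is independent of $Z$ and has i.i.d.\ centered Gaussian entries of variance at most one. Therefore
\[
\E\|M\|_F^2\le\E\|K^{-1/2}\dot Z_RZ_R^\top K^{-1/2}\|_F^2\le\E\big[\tr K^{-1}\cdot\tr(Z_R^\top K^{-1}Z_R)\big]=\frac{T^2}{R(m-T-1)}.
\]
The equality uses exchangeability of the columns, $\tr(Z^\top K^{-1}Z)=T$, and $\E\tr K^{-1}=T/(m-T-1)$.

Let $\ell=\varrho/\sqrt{B'}$. By the hypothesis on $I$, all tasks together have Fisher information at most $\ell^{-2}$ about each coordinate. Give the coordinates of $u$ independent priors with density $\ell^{-1}\cos^2(\pi x/2\ell)$ on $[-\ell,\ell]$. This prior has information $\pi^2/\ell^2$. The van Trees inequality \cite{gl} bounds the Bayes squared error of a scalar parameter from below by the reciprocal of the sum of the mean Fisher information and the prior information. Applying it to each coordinate, with the others fixed, gives $\E\|\hat u-u\|^2\ge\varrho^2/11$.

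If $p$ is the probability of failure, then $\varrho^2/11\le\varrho^2/25+4\varrho^2p$, so $p>0.012$. Removing the event that [A3] fails leaves an admissible instance with failure probability at least $0.01$.\qed

\subsection{Proof of Lemma~\ref{lem:above}}

Here different values of $u$ give mutually singular laws. We therefore use mutual information for only $m$ samples of each task, and a collision argument for the other $g=T-m$.

\subsubsection{The prior}
Let $u$ be uniform on the sphere of radius $\varrho$. Call $n=\lceil I/R\rceil$ of the tasks special. Give the others $V_i=e_1e_j^\top$, using the indices $j<R$ equally often up to rounding. Their data are independent of $u$ and of the special tasks, so we ignore them.

For a special task let $A_i=e_Re_1^\top+\tilde A_i\in\R^{R\times P}$. Here $\tilde a_i=\vect\tilde A_i$ is drawn from $N(0,\sigma^2\Id)$ with $\sigma^2=1/(16m)$, conditioned on $\|\tilde a_i\|\le1/2$. This event has probability at least $3/4$. Let $v_i^\top$ be the last row of $A_i$, so that $1/2\le\|v_i\|\le3/2$. Define $V_i$ by
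\[
W(u)V_i^\top=\begin{pmatrix}A_i\\ uv_i^\top\end{pmatrix}.
\]
Thus $V_i^\top$ is $A_i$ with its last row multiplied by $\sqrt{1+\varrho^2}$.

Assumption [A3] always holds with an absolute constant. The upper bounds are clear. For the lower bound, ignore the bounded rescaling of the last row and take a unit $x\in\R^R$. If $|x_R|\ge3/4$, every special task has $\|A_i^\top x\|\ge1/4$. Otherwise the other tasks contribute at least $cI/R$.

Let $Z_i\in\R^{T\times m}$ be the design formed from the first $R$ rows of the features. Rotate the samples of task $i$, by an orthogonal matrix depending on $Z_i$, so that the last $g$ rows of $Z_i$ vanish. Call the remaining square block $S_i$. The lower $B'\times P$ blocks $G_{it}$ of the rotated features are still independent standard Gaussians. With $a_i=\vect A_i$, the rotated labels are
\[
y_i^{\rm top}=(S_i+N_i(u))a_i\in\R^m,\qquad z_{it}=\langle G_{it},uv_i^\top\rangle\quad(m<t\le T).
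\]
The matrix $N_i(u)$ has $P$ nonzero columns. Their entries are i.i.d.\ $N(0,\varrho^2)$ and independent of $S_i$. Let $\mathcal D$ consist of the $Z_i$, the $G_{it}$ with $t\le m$, and the $y_i^{\rm top}$.

\subsubsection{Information in the first $m$ samples}
We show that the mutual information $\mathcal J$ between $u$ and $\mathcal D$ satisfies
\begin{equation}\label{eq:info}
\mathcal J\le Cn(1+m\varrho).
\end{equation}
Drop the index $i$. Let $s=\E\|\tilde a\|^2\ge c$ and $\lambda=m\varrho^2\,\E\|v\|^2/s\le Cm\varrho^2$. Given $S$, the covariance of $y^{\rm top}$ is $\frac sm(SS^\top+\lambda)$. The ratio $\mathcal J/n$ is at most the mean divergence of the law of $y^{\rm top}$, given $u$ and the features, from $N(S\,\E a,\sigma^2(SS^\top+\lambda))$. In this divergence both quadratic terms have mean $s/(2\sigma^2)$, and they cancel. So
\begin{equation}\label{eq:kl}
\frac{\mathcal J}n\le\log\frac43+\frac12\E\log\det\big(\Id+\lambda(Z^\top Z)^{-1}\big)-\E\log\frac{|\det(S+N)|}{|\det S|}.
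\end{equation}

For the middle term let $\mathcal R=(Z^\top Z+t)^{-1}$, with $t>0$. Gaussian integration by parts gives
\[
m\ge\E\tr(Z^\top Z\mathcal R)=\E\big[(T-m-1)\tr\mathcal R+t(\tr\mathcal R)^2+t\tr\mathcal R^2\big].
\]
Since $T\ge m+1$, we get $\E\tr\mathcal R\le\sqrt{m/t}$. Integrating over $0<t<\lambda$ bounds the middle term by $\sqrt{m\lambda}\le Cm\varrho$.

For the last term, add the $P$ nonzero columns of $N$ one at a time. Adding column $j$ multiplies the determinant by $1+\varrho\zeta/x$. Here $x$ is the component of $Se_j$ along a unit normal to the other current columns, and $\zeta$ is an independent standard normal. Since $N$ is rotation invariant, we may compute the law of $|x|$ by taking $S$ to be the Gram--Schmidt factor of $Z$ with column $j$ processed last. Then $Se_j$ is independent of the other columns. Its entries are independent, one is $\chi_{g+1}$, and the rest are standard normal. Given the normal vector, $x$ is therefore $\alpha\chi_{g+1}+\sqrt{1-\alpha^2}\,\zeta'$ for some $|\alpha|\le1$, and its density is bounded by an absolute constant.

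For every real $t$ we have $\E\log|1+t\zeta|=\frac12\E\log|1-t^2\zeta^2|\ge-C\min\{1,t^2\}$. So each column lowers the expected log-determinant by at most $C\,\E\min\{1,\varrho^2/x^2\}\le C\varrho$. The last term of \eqref{eq:kl} thus contributes at most $CP\varrho$, which proves \eqref{eq:info}.

\subsubsection{The remaining samples}
Let $\pi$ be the posterior of $u$ given $\mathcal D$, and let $\ell$ be its density with respect to the prior. We have $\E(\log\ell(u))_+\le\mathcal J+1$. So with $t=10(\mathcal J+1)$, the bound $\ell(u)\le e^t$ holds with probability at least $0.9$. Let $\pi'$ be the restriction of $\pi$ to $\{\ell\le e^t\}$.

The matrices $S_i+N_i(u)$ are almost surely invertible, so $\mathcal D$ and $u$ determine the $v_i$. Given $\mathcal D$ and the blocks $\mathbf G=(G_{it})_{t>m}$, the remaining labels are therefore a function $z(u)\in\R^{ng}$. The blocks $\mathbf G$ are independent of $(u,\mathcal D)$. By Markov's inequality, $\|z(u)\|\le5\varrho\sqrt{ng}$ with probability at least $0.9$.

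Round $\hat u$ to a fixed finite net, so that success implies $\|\hat u-u\|\le\varrho/4$. The best probability of this event is the mean of a maximum of finitely many conditional probabilities. By martingale convergence, it is the limit of the same quantity when $z$ is revealed only through its dyadic cell of side $\eta\to0$. So it suffices to treat such estimators, uniformly in $\eta\le\varrho$.

Fix $\mathcal D$. Let $p(\mathbf G)$ be the $\pi'$-mass of the $u$ with $\|\hat u-u\|\le\varrho/4$ and $\|z(u)\|\le5\varrho\sqrt{ng}$. At most $(C\varrho/\eta)^{ng}$ cells meet this ball. Two such points $u,u'$ with labels in the same cell share the estimate, so they form an angle $\vartheta\le\pi/6$. The Cauchy--Schwarz inequality over the cells gives
\[
p(\mathbf G)^2\le\Big(\frac{C\varrho}\eta\Big)^{ng}\iint\mathbf 1\big\{\vartheta\le\pi/6,\ \|z(u)-z(u')\|_\infty\le\eta\big\}\,d\pi'(u)\,d\pi'(u').
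\]
For fixed $u,u'$, the coordinates of $z(u)-z(u')$ are independent centered Gaussians. Their standard deviations are $\|uv_i^\top-u'v_i'^\top\|_F\ge\frac\varrho2\sin\vartheta$, as one sees by projecting orthogonally to $u'$. Under two independent draws from the prior, $\vartheta$ has density at most $\sqrt{B'}\sin^{B'-2}\vartheta$. Hence
\[
\E_{\mathbf G}\,p(\mathbf G)^2\le C^{ng}e^{2t}\sqrt{B'}\int_0^{\pi/6}(\sin\vartheta)^{B'-2-ng}\,d\vartheta .
\]
By \eqref{eq:info} and the hypothesis on $I$, the sum $ng+t$ is at most a small constant times $B'$. In particular $B'$ is large. The right side is then at most $C^{ng}e^{2t}\sqrt{B'}\,2^{-(B'-2-ng)}\le0.01$. Adding the two discarded events, every estimator succeeds with probability at most $0.1+0.1+0.1$ under the prior. So it fails with probability at least $0.7$ on some admissible instance.\qed

\end{document}
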